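# Analysis of primal-dual interior point trajectories for semidefinite programming: divergence and convergence

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether the primal-dual interior point trajectories of semidefinite programming converge. We assume that primal and dual interior points exist, and we use a family of search directions containing the NT, HKM and dual HKM directions. With a constant centering parameter in $(0,1)$, every trajectory converges to the limit of the central path. Without centering, that is, for the affine scaling trajectories or off-central paths, the answer is negative. On every problem with no strictly complementary solution, almost every such trajectory oscillates forever relative to the central path and has no Puiseux expansion. On an explicit problem of order four, almost every one has a whole segment of cluster points. For the NT direction, divergence can occur even under strict complementarity. We also prove that the iterates of the short-step NT method converge without strict complementarity, whereas long steps can produce a divergent sequence even in linear programming.

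**Keywords:** continuous trajectory, interior point method, semidefinite programming, off-central path, strict complementarity

**AMS Subject Classification:** 34D05, 90C22, 90C51

## 1. Introduction

Consider the semidefinite programming problem

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0,\tag{P}$$

and its dual

$$\max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+Z=C,\ Z\succeq0.\tag{D}$$

Here $X,Z,C$ lie in the space $\mathcal S$ of symmetric $n\times n$ matrices with a fixed block diagonal pattern, possibly a single block, and $n\ge2$. The linear map $\mathcal A:\mathcal S\to R^m$ is onto. Since $Z$ determines $y$, we omit $y$. We write

$$L=\ker\mathcal A,\qquad \mu=X\bullet Z/n,\qquad \mathcal F^0=\{(X,Z)\mid \mathcal AX=b,\ Z\in C+L^\perp,\ X\succ0,\ Z\succ0\}.$$

The following assumption is in force in the whole paper.

**Assumption 1** The set $\mathcal F^0$ is nonempty.

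An optimal pair is strictly complementary if $\operatorname{rank}X+\operatorname{rank}Z=n$. Unlike a linear program, problem (P) need not have such a pair.

For linear constraints on the nonnegative orthant, primal-dual trajectories are well understood. Adler and Monteiro [2] proved that the affine scaling trajectories of linear programming converge. Qian, Liao and Sun [1] proved that both the path-following and the affine scaling trajectories converge for analytic convex objectives, without strict complementarity. They also removed analyticity by changing the exponents in the complementarity equation. For monotone linear complementarity problems, the corresponding paths are analytic in $\sqrt\mu$ at the solution (Stoer and Wechs [3]), a fact underlying high order methods [4]. Ill-behaved central paths are known [5, 6], but they come from specially built nonlinear functions.

In semidefinite programming, the central path always converges (Halická, de Klerk and Roos [7]). So do weighted paths defined by algebraic equations, whose expansions are studied in [8, 9, 10]. However, the directions most used in practice are the Nesterov-Todd (NT) direction [11] and the HKM direction [12, 13, 14], and their trajectories are given only by an ordinary differential equation (ODE). Sim and Zhao [15, 16] and Sim [17] introduced these off-central paths, showed that their cluster points are optimal, and studied their analyticity under strict complementarity. Muramatsu and Vanderbei [18] showed that some other affine scaling trajectories, and some discrete affine scaling algorithms, can converge to nonoptimal points. To our knowledge, it has not been decided whether NT and HKM off-central paths converge.

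There is a similar gap for the iterates. Their convergence has been proved for several methods in linear programming [19, 20], and in semidefinite programming under strict complementarity [21]. Without strict complementarity, we know of no convergence proof for the short-step method with fixed parameters.

In this paper, we address both questions.

- For the NT, HKM and dual HKM directions, the trajectories with positive centering converge (Theorem 2.5).
- If strict complementarity fails, almost every affine scaling trajectory of these directions has no limit after scaling by the central path (Theorem 3.2). Hence it is not analytic in any root of $\mu$ (Corollary 3.3).
- The unscaled trajectory converges when the optimal pair is unique, but it can diverge otherwise. On a problem of order four it diverges from almost every initial point (Theorem 3.4). Every problem without strict complementarity has divergent HKM trajectories once its dual constraint is written twice (Theorem 3.5). An NT trajectory can diverge even under strict complementarity (Theorem 3.6).
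- The iterates of the short-step NT method always converge (Theorem 4.4). This fails for long steps, even in linear programming (Theorem 4.5).

In what follows, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. We put $\operatorname{sym}M=(M+M^T)/2$, $[M,N]=MN-NM$ and $\{M,N\}=MN+NM$. All matrices have the block pattern of $\mathcal S$. We use the standard fact that a semialgebraic function of $\mu>0$ is given by a convergent Puiseux series near $0$ [22]. In particular, a bounded one has a limit at $0$.

Section 2 treats the path-following trajectory, Section 3 the affine scaling trajectory, and Section 4 the iterates. Each section begins with basic properties and ends with the question of convergence. Section 5 concludes the paper.

## 2. The primal-dual path-following continuous trajectory

Fix $\theta\in[0,1]$. For $X,Z\succ0$, let

$$W=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1-\theta}Z^{-1/2}.$$

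We call any $R$ with $RR^T=W$ a *frame* of $(X,Z)$. The matrix $\Lambda=R^{-1}XZR$ is then symmetric positive definite, and

$$X=R\Lambda^\theta R^T,\qquad Z=R^{-T}\Lambda^{1-\theta}R^{-1}.$$

Frames differ by an orthogonal factor on the right, so $\Lambda$ can be made diagonal. Its eigenvalues $\lambda_i$ are those of $XZ$, and we put $\ell_i=\lambda_i/\mu$.

For a centering parameter $\sigma\in[0,1]$, we study the ODE system

$$\dot X\in L,\qquad \dot Z\in L^\perp,\qquad \operatorname{sym}\big(R^{-1}(\dot XZ+X\dot Z)R\big)=\sigma\mu I-\Lambda,\tag{1}$$

with initial point $(X^0,Z^0)\in\mathcal F^0$ at $t=0$. These directions belong to the commutative class of Monteiro and Zhang [23]; see also [24]. The values $\theta=1$ and $\theta=0$ give the HKM and dual HKM directions. The value $\theta=1/2$ gives the NT direction, for which $WZW=X$ and the last equation in (1) becomes

$$\dot X+W\dot ZW=\sigma\mu Z^{-1}-X.\tag{2}$$

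The results of this section follow the pattern of [1, 15].

### 2.1. Properties of the path-following continuous trajectory

**LEMMA 2.1** *System (1) determines $(\dot X,\dot Z)$ uniquely, independently of the frame, as a smooth function of $(X,Z,L)$. It is invariant under the transformations $(X,Z,L)\mapsto(gXg^T,\,c\,g^{-T}Zg^{-1},\,gLg^T)$ with $g$ invertible and $c>0$.*

*Proof.* A change of frame conjugates the last equation by an orthogonal matrix. Take $\Lambda$ diagonal, and put $D_X=R^{-1}\dot XR^{-T}$ and $D_Z=R^T\dot ZR$. The homogeneous system gives

$$(\lambda_i^{1-\theta}+\lambda_k^{1-\theta})(D_X)_{ik}+(\lambda_i^\theta+\lambda_k^\theta)(D_Z)_{ik}=0,\qquad D_X\bullet D_Z=0,$$

which forces $D_X=D_Z=0$. Thus (1) is a nonsingular square linear system, and its coefficients are smooth for the choice $R=W^{1/2}$. The stated transformation replaces $R$ by $c^{-\theta/2}gR$ and $\Lambda$ by $c\Lambda$, which gives the invariance. $\square$

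**THEOREM 2.2** *System (1) has a unique solution in $\mathcal F^0$ on $[0,+\infty)$. It is bounded, and in each diagonal block*

$$\mu(t)=\mu(0)e^{-(1-\sigma)t},\qquad \ell_i(t)-1=e^{-\sigma t}(\ell_i(0)-1).\tag{3}$$

*Proof.* Local existence and uniqueness follow from Lemma 2.1. Taking traces in (1) gives the formula for $\mu$.

Let $p_j$ be the trace of the $j$th power of one block of $XZ$. By (1), $\dot p_j=j(\sigma\mu p_{j-1}-p_j)$. The power sums of the solutions of $\dot\lambda_i=\sigma\mu-\lambda_i$ satisfy the same linear system. Hence these solutions are the eigenvalues, and (3) follows.

Since $(X-X^0)\bullet(Z-Z^0)=0$, we have

$$X\bullet Z^0+X^0\bullet Z=X\bullet Z+X^0\bullet Z^0.$$

So every subset of $\mathcal F^0$ on which $\mu$ is bounded is itself bounded. By (3), $\det X\det Z$ is bounded away from zero on finite time intervals. On such intervals the solution stays in a compact subset of $\mathcal F^0$, so it extends to $[0,+\infty)$. $\square$

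### 2.2. Optimality of the cluster point(s)

The central path $(X_c(\mu),Z_c(\mu))$ is the unique point of $\mathcal F^0$ with $X_cZ_c=\mu I$. It is smooth and semialgebraic. As $\mu\to0$, it converges to an optimal pair $(X^*,Z^*)$ that is maximally complementary, meaning that both ranks are as large as possible [7, 25].

Let $F=F(\mu)$ be the lower triangular Cholesky factor of $X_c(\mu)$. To $(X,Z)\in\mathcal F^0$, with $\mu=X\bullet Z/n$, we attach the *scaled pair*

$$\tilde X=F^{-1}XF^{-T},\qquad \tilde Z=\mu^{-1}F^TZF.$$

It equals $(I,I)$ exactly on the central path.

**LEMMA 2.3** *Let $\psi(M)=\operatorname{tr}M-n-\ln\det M$. Then*

$$\psi(\tilde X)+\psi(\tilde Z)=-\sum_i\ln\ell_i.$$

*Proof.* We have $(\tilde X-I)\bullet(\tilde Z-I)=0$ and $\tilde X\bullet\tilde Z=n$, so $\operatorname{tr}\tilde X+\operatorname{tr}\tilde Z=2n$. Moreover, $\det\tilde X\det\tilde Z=\prod_i\ell_i$. $\square$

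The function $\psi$ is nonnegative, vanishes only at $I$, and has compact level sets in the positive definite cone.

**THEOREM 2.4** *If $0\le\sigma<1$, every cluster point of the solution of (1) is a maximally complementary optimal pair.*

*Proof.* Optimality follows from $\mu\to0$. By (3) and Lemma 2.3, the scaled pair stays in a compact set of positive definite pairs. Hence there is $c>1$ with $c^{-1}X_c\preceq X\preceq cX_c$ and $c^{-1}Z_c\preceq Z\preceq cZ_c$. The cluster points therefore have the ranks of $X^*$ and $Z^*$. $\square$

### 2.3. Convergence of the path-following continuous trajectory

**THEOREM 2.5** *If $0<\sigma<1$, the solution of (1) converges to $(X^*,Z^*)$. If $\sigma=1$, it converges to $(X_c(\mu(0)),Z_c(\mu(0)))$.*

*Proof.* By (3), $\ell_i\to1$ for all $i$, so $(\tilde X,\tilde Z)\to(I,I)$ by Lemma 2.3. Thus the constant $c$ in the previous proof can be taken arbitrarily close to $1$ for large $t$. $\square$

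## 3. The primal-dual affine scaling continuous trajectory

In this section $\sigma=0$, so the numbers $\ell_i$ are constant along each trajectory. We use $\mu$ as the parameter, and a prime denotes $\mu\,d/d\mu=-d/dt$. The last equation in (1) becomes

$$\operatorname{sym}\big(R^{-1}(X'Z+XZ')R\big)=\Lambda.\tag{4}$$

We call an initial point *simple* if, within each diagonal block, $X^0Z^0$ has distinct eigenvalues. Almost every point of $\mathcal F^0$ is simple. Indeed, the product of the discriminants of the blocks is a polynomial on the affine hull of $\mathcal F^0$. It does not vanish identically, because near a central point $XZ/\mu$ is similar to $I+\epsilon\Delta+O(\epsilon^2)$, where $\Delta\in\mathcal S$ can be any traceless matrix.

### 3.1. Properties of the scaling by the central path

The next lemma shows that, without strict complementarity, the frame of the central path never stops rotating.

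**LEMMA 3.1** *There are $q_1,\dots,q_n\in[0,1]$ with the following properties.*

(i) *As $\mu\to0$, $H=F^{-1}F'$ converges to a lower triangular matrix $H_0$ with diagonal entries $q_i/2$, and*
$$\|H_0-H_0^T\|^2=\sum_iq_i(1-q_i).$$

(ii) *$\operatorname{rank}X^*\ge\#\{i\mid q_i=0\}$ and $\operatorname{rank}Z^*\ge\#\{i\mid q_i=1\}$.*

*In particular, if no strictly complementary pair exists, then $0<q_i<1$ for some $i$.*

*Proof.* The triangular matrices $F$ and $\sqrt\mu F^{-1}$ are semialgebraic. They are bounded because $X_c=FF^T$ and $Z_c=\mu F^{-T}F^{-1}$, so they converge. Write $F_{ii}^2\sim c_i\mu^{q_i}$ with $c_i>0$. Boundedness gives $0\le q_i\le1$. Counting the nonzero diagonal entries of the two limits gives (ii).

Let $D=H+H^T$. Then $F^{-1}X_c'F^{-T}=D$ and $\mu^{-1}F^TZ_c'F=I-D$. Since $X_c'\bullet Z_c'=0$, we get $\|D\|^2=\operatorname{tr}D$, so $D$ is bounded. As $H$ is lower triangular, it is bounded too. Being semialgebraic, it converges, and $H_{ii}=F_{ii}'/F_{ii}\to q_i/2$. Finally,

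$$\|H-H^T\|^2=\|D\|^2-4\operatorname{tr}H^2=\operatorname{tr}D-4\operatorname{tr}H^2,$$

and passing to the limit gives (i). $\square$

### 3.2. Oscillation of the scaled trajectory

We can now prove the main result of this section. It needs no closeness to the central path.

**THEOREM 3.2** *Suppose that (P) and (D) have no strictly complementary pair. Let $\theta\in[0,1]$, and let the initial point be simple. Then the affine scaling trajectory satisfies*

$$\liminf_{\mu\to0}\big(\|\tilde X'\|+\|\tilde Z'\|\big)>0,$$

*and the bounded curve $(\tilde X,\tilde Z)$ has no limit as $\mu\to0$.*

*Proof.* Put $U=F^{-1}X'F^{-T}$, $V=\mu^{-1}F^TZ'F$ and $\tilde L=F^{-1}LF^{-T}$. By Lemma 2.1, $(U,V)$ is the unique solution in $\tilde L\times\tilde L^\perp$ of equation (4) at the point $(\tilde X,\tilde Z)$. Differentiating the definition of the scaled pair gives

$$\tilde X'=U-H\tilde X-\tilde XH^T,\qquad \tilde Z'=V-\tilde Z+H^T\tilde Z+\tilde ZH.\tag{5}$$

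Suppose that $(\tilde X',\tilde Z')\to0$ along a sequence $\mu_j\to0$. By Lemma 2.3, we may assume that the scaled pairs converge to a positive definite pair $(\bar X,\bar Z)$. Choose a frame $R$ of $(\bar X,\bar Z)$ with $\Lambda$ diagonal. The diagonal entries $\lambda_i$ of $\Lambda$ are the constants $\ell_i$, so they are distinct within each block.

Let $G=R^{-1}H_0R$. By (5), the limits of $R^{-1}UR^{-T}$ and $R^TVR$ are

$$D_X=G\Lambda^\theta+\Lambda^\theta G^T,\qquad D_Z=\Lambda^{1-\theta}-G^T\Lambda^{1-\theta}-\Lambda^{1-\theta}G.$$

They satisfy $D_X\bullet D_Z=0$ and $\operatorname{sym}(D_X\Lambda^{1-\theta}+\Lambda^\theta D_Z)=\Lambda$. On the other hand,

$$D_X\Lambda^{1-\theta}+\Lambda^\theta D_Z=\Lambda+[G,\Lambda].$$

Hence $[G-G^T,\Lambda]=0$. Since the eigenvalues in each block are distinct, $G$ is symmetric.

Now use the inequality $(\lambda_i^\theta+\lambda_k^\theta)(\lambda_i^{1-\theta}+\lambda_k^{1-\theta})\le2(\lambda_i+\lambda_k)$, which follows from the weighted arithmetic-geometric mean inequality. We obtain

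$$\begin{aligned}0=D_X\bullet D_Z&=2\operatorname{tr}(G\Lambda)-\sum_{i,k}G_{ik}^2(\lambda_i^\theta+\lambda_k^\theta)(\lambda_i^{1-\theta}+\lambda_k^{1-\theta})\\&\ge\operatorname{tr}\big(\Lambda(2G-4G^2)\big).\end{aligned}$$

The symmetric matrix $2G$ has the eigenvalues $q_i$. By Lemma 3.1, $2G-4G^2$ is positive semidefinite and nonzero, so the last trace is positive. This contradiction proves the first claim.

The orthogonal projector onto $\tilde L$ is bounded and semialgebraic in $\mu$, so it converges. If $(\tilde X,\tilde Z)$ converged, then by Lemma 2.1 the right-hand sides of (5) would converge. Their limits would have to be zero, since these are derivatives of a bounded curve with respect to $\ln\mu$. This contradicts the first claim. $\square$

**COROLLARY 3.3** *Under the assumptions of Theorem 3.2, there is no integer $p\ge1$ for which $(X(\mu),Z(\mu))$ is an analytic function of $\mu^{1/p}$ at $0$.*

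*Proof.* Otherwise the entries of $\tilde X$ and $\tilde Z$ would be bounded convergent Puiseux series, and would have limits. $\square$

### 3.3. Divergence of the affine scaling continuous trajectory

The oscillation can reach the optimal set itself. Our first example is modelled on the one used in [7] to show that the central path may miss the analytic center. The problem is to minimize $x_3$, and the primal and dual matrices are

$$X=\operatorname{diag}\left(\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix},\,2x_2,\,1-x_1\right),\qquad Z=\operatorname{diag}\left(\begin{pmatrix}z_1&-z_2\\-z_2&1\end{pmatrix},\,z_2,\,z_1\right).\tag{6}$$

Here $X\bullet Z=x_3+z_1$, and $x=(\frac12,\frac12,1)$, $z=(2,1)$ is an interior point. The optimal set is given by $0\le x_1\le1$ and $x_2=x_3=z_1=z_2=0$. The maximal ranks are $2$ and $1$, so strict complementarity fails.

**THEOREM 3.4** *For problem (6) and any $\theta\in[0,1]$, the affine scaling trajectory converges if and only if the $2\times2$ block of $X^0Z^0$ has a double eigenvalue.*

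*More precisely, let $\ell_1,\ell_2,2u,w$ be the eigenvalues of $X^0Z^0/\mu(0)$, block by block, and put*

$$h=u+\frac{\ell_1+\ell_2}2,\qquad \eta_\pm=h\pm\sqrt{h^2-\big(u+\sqrt{\ell_1\ell_2}\big)^2}.$$

*Then the set of cluster points of $x_1$ is the interval $\big[\eta_-/(\eta_-+w),\ \eta_+/(\eta_++w)\big]$.*

*Proof.* Let $g=\operatorname{diag}(1,\mu^{1/2},\mu^{1/4},1)$. The pair $(g^{-1}Xg^{-1},\mu^{-1}gZg)$ again has the form (6), with entries

$$x_1,\qquad \hat x_2=x_2/\sqrt\mu,\qquad \hat x_3=x_3/\mu,\qquad \hat z_1=z_1/\mu,\qquad \hat z_2=z_2/\sqrt\mu.$$

By uniqueness of the central path, $F(\mu)=gF(1)$. Hence these five entries are affine coordinates for the scaled pair.

By (3), they satisfy

$$\hat x_2\hat z_2=u,\qquad(1-x_1)\hat z_1=w,\qquad x_1\hat z_1+\hat x_3=2h,\qquad(x_1\hat x_3-\hat x_2^2)(\hat z_1-\hat z_2^2)=\ell_1\ell_2.$$

Put $\eta=x_1\hat z_1$. Then $\hat z_1=\eta+w$, $x_1=\eta/(\eta+w)$ and $\hat x_3=2h-\eta$. The last equation becomes

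$$\Big(\sqrt{x_1\hat x_3}\,\hat z_2-\sqrt{\hat z_1}\,u/\hat z_2\Big)^2=\Big(\sqrt{\eta(2h-\eta)}-u\Big)^2-\ell_1\ell_2.\tag{7}$$

Positive definiteness gives $\eta\hat x_3>u^2$, so (7) implies $\eta_-\le\eta\le\eta_+$.

If $\ell_1=\ell_2$, then $\eta_-=\eta_+$. Thus $x_1$ is constant and the trajectory converges.

Suppose that $\ell_1\ne\ell_2$. For fixed $\eta$, the bracket on the left of (7) increases from $-\infty$ to $+\infty$ as $\hat z_2$ runs over $(0,+\infty)$. So (7) has two solutions $\hat z_2$ for $\eta_-<\eta<\eta_+$, which merge at the endpoints. The scaled trajectory therefore lies on a simple closed curve.

By Theorem 3.2, its velocity is eventually nonzero, so it moves along this curve in one direction. As it has no limit, it goes around infinitely often. Hence $\eta$ sweeps $[\eta_-,\eta_+]$ infinitely often. $\square$

This phenomenon is not special to (6). Writing the constraint of (D) twice produces the primal problem

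$$\min\ C\bullet(X_1+X_2)\quad\text{s.t.}\quad\mathcal A(X_1+X_2)=b,\quad X_1\succeq0,\ X_2\succeq0.\tag{8}$$

**THEOREM 3.5** *Suppose that (P) and (D) have no strictly complementary pair. Then problem (8) has divergent HKM affine scaling trajectories starting arbitrarily close to any point of its central path.*

*Proof.* Write $H=S+\Omega$ with $S$ symmetric and $\Omega$ skew-symmetric. Let $O(\mu)$ be an orthogonal solution of $O'=-\Omega O$, and put $T=FO$. Then $T'=FSO$, and $T^{-1}T'=O^TSO$ is symmetric. For $\Delta\in\mathcal S$ with $\|\Delta\|_2<1$, define

$$X_{1,2}=\tfrac12T(I\pm\Delta)T^T,\qquad Z_1=Z_2=Z_c(\mu).$$

This curve is strictly feasible, since $X_1+X_2=X_c$. For $\Delta=0$ it is the central path of (8).

For $\theta=1$, the matrix $\mu^{-1/2}T$ is a frame of both blocks, with $\Lambda_{1,2}=\frac\mu2(I\pm\Delta)$. Moreover,

$$T^{-1}(X_jZ_j)'T=\Lambda_j+[T^{-1}T',\Lambda_j].$$

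The commutator is skew-symmetric, so (4) holds and the curve is an HKM trajectory.

The matrices $\Delta$ for which $T\Delta T^T$ converges form a subspace of $\mathcal S$. It suffices to show that this subspace is proper. Suppose that it is all of $\mathcal S$.

Taking $\Delta$ of rank one shows that any two cluster points of $T$ agree up to one sign in each block. The cluster set is connected, so $T$ converges. The derivative $T'=FSO$ is uniformly continuous in $\ln\mu$ for small $\mu$, because $FS$ converges and $O'$ is bounded. Hence $T'\to0$.

With $F_0=\lim F$, this gives $F_0\operatorname{sym}H_0=0$. Also $F_0H_0=\lim F'=0$. Thus $H_0$ and $H_0^T$ both vanish on the range $E$ of $F_0^T$, and $H_0=0\oplus H_1$ on $E\oplus E^\perp$. Since $\dim E=\operatorname{rank}X^*$, Lemma 3.1 shows that the eigenvalues of $H_1$ are exactly the positive numbers among the $q_i/2$.

For fixed $s$, we have $F(\mu)^{-1}F(e^s\mu)\to e^{sH_0}$ as $\mu\to0$. By orthogonality of $L$ and $L^\perp$,

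$$\|F(\mu)^{-1}F(e^s\mu)\|^2=\frac{X_c(e^s\mu)\bullet Z_c(\mu)}\mu=\frac{X_c(e^s\mu)\bullet Z^*+X^*\bullet Z_c(\mu)}\mu.$$

The semialgebraic functions $X_c(\mu)\bullet Z^*/\mu$ and $X^*\bullet Z_c(\mu)/\mu$ are nonnegative with sum $n$, so they have limits $\alpha$ and $\beta$. Therefore

$$\dim E+\|e^{sH_1}\|^2=\alpha e^s+\beta\qquad\text{for all }s.$$

Letting $s\to-\infty$ gives $\beta=\dim E$. For each $q_i>0$ we then have $e^{q_is}\le\|e^{sH_1}\|^2=\alpha e^s$ for all $s$, so $q_i=1$. This contradicts Lemma 3.1. $\square$

For the NT direction, strict complementarity does not restore convergence. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Consider the following problem in a symmetric $2\times2$ matrix $B$, a vector $w\in R^2$ and a scalar $\xi$:

$$\min\ 332\,\xi\quad\text{s.t.}\quad X=\operatorname{diag}\left(\begin{pmatrix}B&-3Jw\\(-3Jw)^T&9\xi\end{pmatrix},\begin{pmatrix}\xi I&w\\w^T&31\end{pmatrix}\right)\succeq0,\quad\operatorname{tr}B=53.\tag{9}$$

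**THEOREM 3.6** *Problem (9) satisfies Assumption 1. It has an NT affine scaling trajectory whose cluster points form a circle of strictly complementary optimal pairs.*

*Proof.* Let $U(s)$ and $V(s)$ be the two blocks in (9) for

$$B(s)=e^{sJ}\begin{pmatrix}22&-6\\-6&31\end{pmatrix}e^{-sJ},\qquad w(s)=5e^{-s}\begin{pmatrix}\cos s\\\sin s\end{pmatrix},\qquad\xi(s)=e^{-2s}.$$

Put $X(s)=\operatorname{diag}(U,V)$ and $Z(s)=\operatorname{diag}(V,U)$. Since $J$ is skew-symmetric, every $X$ satisfying the linear constraints of (9) has $X\bullet Z(s)=332(\xi+e^{-2s})$. Hence $Z(s)\in C+L^\perp$.

With $G=\operatorname{diag}(J,-1)$, we have

$$U(s)=e^{sG}U_0e^{sG^T},\qquad V(s)=e^{-2s}e^{-sG^T}V_0e^{-sG},$$

where $U_0$ and $V_0$ are the first two of the matrices

$$U_0=\begin{pmatrix}22&-6&0\\-6&31&-15\\0&-15&9\end{pmatrix},\quad V_0=\begin{pmatrix}1&0&5\\0&1&0\\5&0&31\end{pmatrix},\quad W_0=\frac1{20}\begin{pmatrix}208&-6&-30\\-6&67&-15\\-30&-15&15\end{pmatrix}.$$

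All three are positive definite, so the curve lies in $\mathcal F^0$. Direct multiplication gives $W_0V_0W_0=U_0$ and

$$W_0(G^TV_0+V_0G)W_0=\begin{pmatrix}12&-9&15\\-9&-12&15\\15&15&-18\end{pmatrix}=GU_0+U_0G^T.$$

Consequently $W(s)=e^se^{sG}W_0e^{sG^T}$ satisfies $WVW=U$ and

$$\frac{dU}{ds}+W\frac{dV}{ds}W=-2U.$$

With $t=2s$, this is equation (2) with $\sigma=0$ for the first block. Multiplying by $W^{-1}$ on both sides gives (2) for the second block.

The cluster points are the pairs $\big(\operatorname{diag}(B(s),0,0,0,31),\ \operatorname{diag}(0,0,31,B(s),0)\big)$ with $0\le s<\pi$. They form a circle, and in each pair both matrices have rank three. $\square$

## 4. The primal-dual path-following iterates

In this section $\theta=1/2$. Let $\mathcal T(X,Z)=(X+\dot X,Z+\dot Z)$ be the full step along the direction defined by (1). The short-step NT method is

$$(X^{k+1},Z^{k+1})=\mathcal T(X^k,Z^k),\qquad\text{with a fixed }\sigma\in[1-0.4/\sqrt n,\,1).\tag{10}$$

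Since $n\ge2$, we have $\sigma>0.717$. For $\tau>0$, put

$$V=(\Lambda/\tau)^{1/2},\qquad\delta(X,Z,\tau)=\tfrac12\|V^{-1}-V\|.$$

We abbreviate $\delta(X,Z)=\delta(X,Z,\sigma\mu)$ and set $\mathcal N=\{(X,Z)\in\mathcal F^0\mid\delta(X,Z)\le1/4\}$. Expanding the squares gives

$$\delta(X,Z)^2=\frac{n(1-\sigma)^2}{4\sigma}+\sigma\,\delta(X,Z,\mu)^2,\tag{11}$$

and the first term is less than $0.056$.

**Assumption 2** The initial point of (10) lies in $\mathcal F^0$ and satisfies $\delta(X^0,Z^0)^2\le1/2$.

The usual analysis keeps the iterates near the central path but does not give $\ell_i\to1$, so the proof of Theorem 2.5 does not apply. We show instead that the method forgets its past at a geometric rate.

### 4.1. Properties of the short-step method

The first lemma is known [25, Chapter 7]. We include its proof because we need the formulas.

**LEMMA 4.1** *If $\delta=\delta(X,Z)<1$, then $(X^+,Z^+)=\mathcal T(X,Z)$ lies in $\mathcal F^0$, $\mu^+=\sigma\mu$, and*

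$$\delta(X^+,Z^+)^2\le0.056+\frac{\delta^4}{2(1-\delta^2)}.$$

*In particular, $\mathcal T(\mathcal N)\subset\mathcal N$, and under Assumption 2 all iterates with $k\ge4$ lie in $\mathcal N$.*

*Proof.* Let $\tau=\sigma\mu$, $D_X=\tau^{-1/2}R^{-1}\dot XR^{-T}$ and $D_Z=\tau^{-1/2}R^T\dot ZR$. By (2), $D_X+D_Z=V^{-1}-V$. Put

$$S=\tfrac12(V^{-1}+V),\qquad N=\tfrac12(V^{-1}-V),\qquad E=\tfrac12(D_X-D_Z).$$

Then $S\succeq I$, and $D_X\bullet D_Z=0$ gives $\|E\|=\|N\|=\delta$. Moreover,

$$X^+=\sqrt\tau\,R(S+E)R^T\succ0,\qquad Z^+=\sqrt\tau\,R^{-T}(S-E)R^{-1}\succ0.\tag{12}$$

The matrix $M=(S+E)(S-E)$ has symmetric part $I+N^2-E^2$. Hence $\mu^+=\tau$, and the real eigenvalues $\ell_i^+$ of $M$ satisfy

$$\ell_i^+\ge1-\delta^2,\qquad\sum_i(\ell_i^+-1)^2=\operatorname{tr}(M-I)^2\le\|N^2-E^2\|^2\le2\delta^4.$$

Since $4\delta(X^+,Z^+,\mu^+)^2=\sum_i(\ell_i^+-1)^2/\ell_i^+$, the estimate follows from (11). Starting from $\delta^2\le1/2$, it gives the successive bounds $0.306$, $0.124$, $0.065$ and $0.059<1/16$. It also preserves the bound $1/16$. $\square$

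We measure the length of a curve in $\mathcal F^0$ by integrating the speed

$$d=(\sigma\mu)^{-1/2}\big(\|R^{-1}\dot XR^{-T}\|^2+\|R^T\dot ZR\|^2\big)^{1/2},$$

where a dot now denotes differentiation along the curve.

**LEMMA 4.2** *For every $C^1$ curve in $\mathcal N$ on which $\mu$ is constant, the length of its image under $\mathcal T$ is at most $0.98$ times its length.*

*Proof.* Choose frames along the curve by solving $\dot R=\frac12\dot WW^{-1}R$. Then $A=R^{-1}\dot R$ is symmetric. With $\tau=\sigma\mu$, we have

$$\tau^{-1/2}R^{-1}\dot XR^{-T}=\dot V+\{A,V\},\qquad\tau^{-1/2}R^T\dot ZR=\dot V-\{A,V\}.$$

These two matrices have zero inner product, so $\|\dot V\|=\|\{A,V\}\|=d/2$.

The eigenvalues of $V$ lie in $[1/\kappa,\kappa]$, where $\kappa=\delta+\sqrt{1+\delta^2}$ and $\kappa^2-1=2\kappa\delta$. Therefore

$$\|A\|\le\kappa d/4,\qquad\|2\dot S\|=\|\dot V-V^{-1}\dot VV^{-1}\|\le\kappa\delta d.$$

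Differentiate (12). The matrices $\tau^{-1/2}R^{-1}\dot X^+R^{-T}$ and $\tau^{-1/2}R^T\dot Z^+R$ have zero inner product, and their sum is $2\dot S+2\{A,E\}$. Their joint norm is thus at most

$$\kappa\delta d+4\delta\|A\|\le2\kappa\delta d.$$

It remains to pass to a frame of $(X^+,Z^+)$. One such frame is $RK^{1/2}$, where $K\succ0$ solves $K(S-E)K=S+E$. If $Kv=\omega v$, then $\omega^2v^T(S-E)v=v^T(S+E)v$. Hence

$$\|K\|_2,\ \|K^{-1}\|_2\le\sqrt{\frac{1+\delta}{1-\delta}}.$$

Finally, $\mu$ is replaced by $\sigma\mu$. Since $\delta\le1/4$ and $\sigma>0.717$, the speed of the image is at most

$$2\kappa\delta\,\sqrt{\frac{1+\delta}{1-\delta}}\ \sigma^{-1/2}\,d\le0.98\,d.\qquad\square$$

### 4.2. Optimality of the cluster point(s)

**THEOREM 4.3** *Under Assumption 2, the sequence (10) is bounded, and its cluster points are maximally complementary optimal pairs.*

*Proof.* By Lemma 4.1, $\mu_k=\sigma^k\mu_0$. On $\mathcal N$, the numbers $\ell_i$ lie in a fixed compact subset of $(0,+\infty)$. The arguments of Theorems 2.2 and 2.4 now apply. $\square$

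### 4.3. Convergence of the iterates

**THEOREM 4.4** *Under Assumptions 1 and 2, the iterates of the short-step NT method (10) converge to a maximally complementary optimal pair. For a given $\sigma$, the limit does not depend on the initial point.*

*Proof.* Write $P^k=(X^k,Z^k)$ and $P_c(\mu)=(X_c(\mu),Z_c(\mu))$. For $k\ge4$, join $P^k$ to $P_c(\mu_k)$ by the solution of (1) with centering parameter $1$ (Theorem 2.5).

Along this curve $\mu$ is constant, and each $\ell_i-1$ decays like $e^{-t}$. Hence $\delta(X,Z,\mu)$ is nonincreasing, and the curve stays in $\mathcal N$ by (11). Its speed is $2\sigma^{-1/2}\delta(X,Z,\mu)$, which decays exponentially. So its length is bounded independently of $k$.

By Lemmas 4.1 and 4.2, applying $\mathcal T^j$ multiplies this length by at most $0.98^j$. On $\mathcal N\cap\{\mu\le\mu_0\}$, the matrices $\sqrt{\sigma\mu}\,W\preceq\kappa X$ and $\sqrt{\sigma\mu}\,W^{-1}\preceq\kappa Z$ are bounded. Thus Euclidean length there is at most a constant times our length. We obtain a constant $c$ such that

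$$\|P^{k+j}-\mathcal T^j(P_c(\mu_k))\|\le c\,(0.98)^j\qquad(k\ge4,\ j\ge0).$$

For fixed $j$, the map $\mu\mapsto\mathcal T^j(P_c(\mu))$ is semialgebraic and bounded on $(0,\mu_0]$. It therefore has a limit $Q_j$ as $\mu\to0$, and

$$\limsup_{k\to\infty}\|P^k-Q_j\|\le c\,(0.98)^j.$$

Since $j$ is arbitrary, $(P^k)$ is a Cauchy sequence. Its limit is $\lim_jQ_j$, which does not involve the initial point. Theorem 4.3 completes the proof. $\square$

Some restriction to short steps is necessary. In the next theorem all blocks have order one, so (1) gives the usual primal-dual Newton direction of linear programming.

**THEOREM 4.5** *Let $\sigma=4/5$. There are a linear program, an interior initial point and $\gamma>0$ such that the full step iterates remain interior and satisfy $\mu_k=\sigma^k$ and $x_i^kz_i^k\ge\gamma\mu_k$ for all $i,k$, but have three distinct cluster points.*

Thus the iterates of a wide neighborhood method of the type in [26], with a fixed centering parameter, need not converge.

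*Proof.* Take indices modulo $3$. For $(a_0,a_1,a_2)=(1,\epsilon,\vartheta)$, consider the linear equations

$$a_{j+1}v_j+\sigma a_jv_{j+1}=a_jv_j+\sigma\qquad(j=0,1,2).\tag{13}$$

For $\epsilon=0$ and $0<\vartheta<\sigma$, they have the unique and positive solution

$$v_1=\sigma/\vartheta,\qquad v_0=\sigma(v_1-1),\qquad v_2=\sigma(1-\vartheta v_0)/(1-\vartheta).$$

Put $c_l=\sum_ja_{j+l}v_j$ and $u=(c_1-c_0,\,c_2-c_0)$. For $\vartheta=3/4,\ 2/5,\ 1/20$ we find, to two decimals,

$$u^1=(1.51,-1.25),\qquad u^2=(0.54,1.16),\qquad u^3=(-10.88,4.58).$$

The determinants $\det(u^2,u^3)$, $\det(u^3,u^1)$ and $\det(u^1,u^2)$ all exceed $2$. Fix a rational $\epsilon>0$ so small that the three solutions and the three determinants remain positive. Clearing denominators gives positive integers $N_1,N_2,N_3$ with $\sum_hN_hu^h=0$.

For the $h$th solution and each $j\in\{0,1,2\}$, introduce $N_h$ coordinates with

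$$x_i^k=a_{j+k},\qquad z_i^k=\sigma^kv_{j+k}.$$

Let $r=3\sum_hN_h$ be their total number. By the choice of the $N_h$, we have $(x^k)^Tz^l=\sigma^l\bar c$, with $\bar c$ independent of $k$ and $l$. Summing (13) over all coordinates gives $\bar c=r$.

Let $L_1$ be the span of $x^1-x^0$ and $x^2-x^0$. Then $x^k\in x^0+L_1$ and $z^k\in L_1^\perp$ for all $k$. Append one more coordinate, with primal value $\xi^k=\sigma^k$ and dual value $1$. The resulting pairs are strictly feasible for

$$\min\ \xi\quad\text{s.t.}\quad x\in x^0+L_1,\quad x\ge0,\quad\xi\ge0$$

and its dual, and $\mu_k=\sigma^k$.

By (13), the first $r$ coordinates satisfy the Newton equation

$$z_i^k(x_i^{k+1}-x_i^k)+x_i^k(z_i^{k+1}-z_i^k)=\sigma\mu_k-x_i^kz_i^k,$$

and the appended coordinate satisfies it as well. The ratios $x_i^kz_i^k/\mu_k$ take finitely many positive values, and $x^k$ has period three. $\square$

## 5. Conclusions

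The two primal-dual trajectories that behave alike on the nonnegative orthant [1] behave very differently on the semidefinite cone. Under Assumption 1, the path-following trajectory always converges, and so do the iterates of the short-step NT method. The affine scaling trajectory oscillates relative to the central path, from almost every initial point, whenever strict complementarity fails, and it can diverge. In particular, the analyticity in a root of $\mu$ that supports high order methods for linear complementarity problems does not extend to NT or HKM off-central paths.

Two questions remain open here. We do not know whether every HKM affine scaling trajectory converges under strict complementarity, although Theorem 3.6 shows that NT trajectories need not. We also do not know whether Theorem 4.4 extends to predictor-corrector methods with adaptive steps.
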